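# SHARP PARAMETER CONDITIONS FOR THE HYPERBOLIC AUGMENTED LAGRANGIAN ALGORITHM: THE EXPONENT 4/3 FOR SMOOTH CONVEX CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The hyperbolic augmented Lagrangian method for multiobjective optimization uses bounded multipliers, a penalty parameter $\tau_k$ and a smoothing parameter $\mu_k$. Its convergence proof requires $\tau_k\mu_k\to0$. For prescribed sequences $\tau_k\to\infty$ and $\mu_k\to0$, we determine exactly when all accumulation points are weakly Pareto optimal on every feasible problem of a given class. No constraint qualification is assumed. For convex constraints with locally Lipschitz gradients, the necessary and sufficient condition is $\tau_k\mu_k^{4/3}\to0$, and it is the same for convex $C^\infty$ constraints. We also find the exact conditions for continuous, convex, convex Hölder-smooth and convex real-analytic constraints, for a family of kernels that includes the softplus and exponential penalties. The exponent $4/3$ remains critical for the adaptive penalty update when subproblems are solved to tolerances tending to zero.

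*2020 Mathematics Subject Classification.* 49M37, 90C25, 90C29.

*Key words and phrases.* Hyperbolic penalty, smoothing parameter, weak Pareto point, failure of Slater's condition.

## 1. INTRODUCTION

A constrained multiobjective problem can be approached through a sequence of unconstrained ones, obtained by adding the same penalty to every objective. A smoothed penalty has two parameters: a weight $\tau$, which enforces feasibility, and a width $\mu$, which controls smoothness. The curvature of the penalty grows like $\tau/\mu$, so one would like to decrease $\mu$ as slowly as convergence permits.

In 2001, Xavier [14] studied the hyperbolic penalty. Costa, Rocha and Fernandes [6] later built an augmented Lagrangian on it. In 2020, Cocchi and Lapucci [5] analyzed a multiobjective augmented Lagrangian with a common quadratic penalty. In 2024, Tougma, Kaboré and Somé [13] combined these ideas. Their algorithm multiplies $\mu$ by $\zeta$ at each iteration and multiplies $\tau$ by $\sigma$ when feasibility improves too slowly. They require $\zeta<1/\sigma$, and their proof of weak Pareto optimality uses the resulting limit $\tau_k\mu_k\to0$.

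This product is also the standard quantity in the scalar theory. Auslender, Cominetti and Haddou [2] consider penalties $\alpha(r)\sum_i\theta(g_i/r)$ with $\alpha(r)\to0$, which is the same requirement with $r=\mu$ and $\alpha(r)=\tau\mu$. Li, Grigas and Atamtürk [8, Proposition 1] bound the objective error of the softplus penalty for $p$ smooth convex constraints by $p\tau\mu\log2$. Related smoothed exact penalty methods are studied in [3, 7].

The product $\tau\mu$ bounds the *size* of the penalty on the feasible set. Solutions, however, are displaced only by its *variation*. For convex constraints the variation is of smaller order, even when no strictly feasible point exists. To our knowledge, this order has not been determined before, even for one objective. Our contributions are the following:

- We prove convergence under $\tau_k\mu_k^{4/3}\to0$ for convex constraints with locally Lipschitz gradients. This is one case of a classification by the regularity of the constraints (Theorem 4.4).
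- For every prescribed schedule with $\tau_k\to\infty$ and $\mu_k\to0$ that violates one of these conditions, we construct a problem of that class, in at most two variables, on which the method fails with exactly solved subproblems (Theorem 5.2).
- For the adaptive algorithm of [13] and smooth convex constraints, we extend the range $\zeta<\sigma^{-1}$ to $\zeta<\sigma^{-3/4}$. For $\zeta>\sigma^{-3/4}$ we construct a failing run with geometrically vanishing tolerances (Theorem 5.4).

Section 2 fixes the terminology, and Section 3 describes the method. Section 4 proves the sufficient conditions. Section 5 gives the examples, and Section 6 concludes.

## 2. PRELIMINARIES

We consider the problem

$$\min\ F(x)=(f_1(x),\dots,f_q(x))\quad\text{s.t.}\quad g_i(x)\le0,\ \ i=1,\dots,p,\qquad x\in\mathbb R^n,\tag{2.1}$$

with feasible set $\mathcal X$. We write $[t]_+=\max\{t,0\}$ and $e=(1,\dots,1)^\top$. The Euclidean norm is $\|\cdot\|$, and ri denotes the relative interior.

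**Definition 2.1** ([10]). A point $x^*\in\mathcal X$ is *weakly Pareto optimal* if $\max_j\{f_j(y)-f_j(x^*)\}\ge0$ for all $y\in\mathcal X$. For convex $\mathcal X$ and differentiable $F$, it is *Pareto-stationary* if $\max_j\nabla f_j(x^*)^\top(y-x^*)\ge0$ for all $y\in\mathcal X$.

**Definition 2.2.** Let $\mathcal L:\mathbb R^n\to\mathbb R^q$ and $\epsilon\ge0$. A point $x$ is an *$\epsilon$-Pareto point* of $\mathcal L$ if
$$\max_j\{\mathcal L^j(y)-\mathcal L^j(x)\}\ge-\epsilon\quad\text{for all }y\in\mathbb R^n.$$
For $\epsilon=0$ we call it an *exact solution*. It is *$\epsilon$-stationary* if $\max_j\nabla\mathcal L^j(x)^\top d\ge-\epsilon\|d\|$ for all $d$.

We use four standard facts about finite convex functions on $\mathbb R^n$.

- **(C1)** A convex function that attains its maximum over a convex set at a relative interior point is constant on that set [11, Theorem 32.1].
- **(C2)** A convex function that is constant on a line is constant on each parallel line [11, Corollary 8.6.1].
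- **(C3)** If one sublevel set of a convex function is nonempty and bounded, all are bounded [11, Corollary 8.7.1].
- **(C4)** If all $\mathcal L^j$ are convex, each exact solution minimizes some convex combination of them [10].

## 3. THE HYPERBOLIC AUGMENTED LAGRANGIAN FUNCTION

### 3.1. Principle

A *kernel* is a convex $C^1$ function $\phi:\mathbb R\to(0,\infty)$ for which there are $\beta,t_0>0$ with

$$t\phi'(-t)\ge\beta\phi(-t)\qquad(t\ge t_0).\tag{3.1}$$

The hyperbolic kernel is $\phi(t)=t+\sqrt{t^2+1}$, for which $t\phi'(-t)/\phi(-t)=t/\sqrt{t^2+1}$. The functions $\log(1+\exp t)$ and $\exp t$ are also kernels. For $\mu>0$, put $\phi_\mu(t)=\mu\phi(t/\mu)$ and

$$\Psi_\mu(x)=\sum_{i=1}^p\phi_\mu(g_i(x)),\qquad P(x)=\frac12\sum_{i=1}^p\delta_i[g_i(x)]_+^2+\tau\Psi_\mu(x),\qquad \mathcal L=F+Pe.\tag{3.2}$$

For the hyperbolic kernel, $\mathcal L$ is the augmented Lagrangian of [13]. We write $P_k$ and $\mathcal L_k$ when the parameters are $(\delta^k,\tau_k,\mu_k)$.

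By (3.1), $\phi'>0$ everywhere and $t^\beta\phi(-t)$ is nonincreasing for $t\ge t_0$. In particular, $\phi(-t)\to0$ as $t\to\infty$. Convexity and positivity give

$$\phi_\mu(t)\ge\phi'(0)[t]_+,\qquad s\phi_\mu'(-s)\le2\phi_\mu(-s/2)\quad(s>0).\tag{3.3}$$

Hence $t\phi'(-t)\to0$ as $t\to\infty$. Moreover, for $t_0\mu\le r\le s/2$,

$$s\phi'_\mu(-s)\le2\Big(\frac{2r}s\Big)^\beta\phi_\mu(-r)\le\frac2\beta\Big(\frac{2r}s\Big)^\beta r\phi'_\mu(-r).\tag{3.4}$$

For $0<\alpha\le1$, let $r=r_\alpha(\mu)$ be the unique positive solution of

$$r^\alpha=\phi'(-r/\mu).\tag{3.5}$$

As $\mu\to0$, we have $r\to0$, because $\phi'(-c/\mu)\to0$ for each $c>0$. Equation (3.5) then forces $r/\mu\to\infty$. Consequently, for small $\mu$,

$$\beta\phi_\mu(-r)\le r\phi'(-r/\mu)=r^{1+\alpha}=o(\mu).\tag{3.6}$$

For the hyperbolic kernel, $\phi'(-t)\sim1/(2t^2)$ and $\phi_\mu(-t)\le\mu^2/(2t)$ for $t>0$. Thus

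$$r^{2+\alpha}\sim\frac{\mu^2}2,\qquad r^{1+\alpha}\asymp\mu^{\gamma_\alpha},\qquad\text{where }\ \gamma_\alpha=\frac{2+2\alpha}{2+\alpha}\ \text{ and }\ \gamma_1=\frac43.\tag{3.7}$$

For the softplus and exponential kernels, $r\sim\alpha\mu\log(1/\mu)$.

### 3.2. Algorithm

The following is the algorithm of [13], with the hyperbolic kernel and without the restriction $\zeta<1/\sigma$.

**Algorithm 1.** Choose $\tau_1,\mu_1,\delta^+>0$, $\sigma>1$, $\zeta\in(0,1)$, $\nu\in[0,1)$, $\delta^1\in[0,\delta^+]^p$ and $V^0\in\mathbb R^p$. For $k=1,2,\dots$:

1. Find an $\epsilon_k$-Pareto point $x^k$ of $\mathcal L_k$.
2. If $g_i(x^k)>0$, set $\delta_i^{k+1}=\min\{\delta_i^k+\tau_k\phi'(g_i(x^k)/\mu_k),\delta^+\}$. Otherwise set $\delta_i^{k+1}=0$.
3. Set $V_i^k=\min\{-g_i(x^k),\delta_i^{k+1}\}$ and $\mu_{k+1}=\zeta\mu_k$.
4. If $\|V^k\|\le\nu\|V^{k-1}\|$, set $\tau_{k+1}=\tau_k$. Otherwise set $\tau_{k+1}=\sigma\tau_k$.

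Steps 2 and 3 give $V^k=-[g(x^k)]_+$. If $\tau_k$ is bounded, the test in Step 4 holds for all large $k$. Therefore either $\tau_k\to\infty$ or $[g(x^k)]_+\to0$.

## 4. CONVERGENCE ANALYSIS

The following assumptions cover prescribed schedules as well as Algorithm 1.

**Assumption 1.** The functions $f_j$ and $g_i$ are continuous on $\mathbb R^n$, and $\mathcal X\neq\emptyset$.

**Assumption 2.** We have $\tau_k>0$, $0<\mu_k\to0$, $\epsilon_k\to0$ and $\delta^k\in[0,\delta^+]^p$. Either $\tau_k\to\infty$ or $[g(x^k)]_+\to0$.

**Assumption 3.** Each $x^k$ is an $\epsilon_k$-Pareto point of $\mathcal L_k$. Equivalently,

$$P_k(x^k)-P_k(y)\le\max_j\{f_j(y)-f_j(x^k)\}+\epsilon_k\qquad(y\in\mathbb R^n).\tag{4.1}$$

As in [13], feasibility needs no relation between the two parameters.

**Theorem 4.1** (Admissibility). *Under Assumptions 1–3, every accumulation point of $\{x^k\}$ is feasible.*

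*Proof.* Only the case $\tau_k\to\infty$ needs an argument. Fix $y\in\mathcal X$. By (3.3) and (4.1),

$$\phi'(0)\sum_i[g_i(x^k)]_+\le p\phi(0)\mu_k+\frac{\max_j\{f_j(y)-f_j(x^k)\}+\epsilon_k}{\tau_k}.\tag{4.2}$$

The right side tends to zero along every convergent subsequence. ∎

The next lemma is the main estimate. Near every feasible point, $\Psi_\mu$ comes much closer to its global infimum than the obvious bound $p\phi(0)\mu$ suggests. The nearby point may be infeasible.

**Lemma 4.2.** *Let the $g_i$ be convex with locally $\alpha$-Hölder gradients, $0<\alpha\le1$, and let $Y\subseteq\mathcal X$ be nonempty and bounded. There are $C,\bar\mu>0$ such that, whenever $0<\mu\le\bar\mu$, $\mu\le t\le r_\alpha(\mu)$ and $y\in Y$, some $y'\in\mathbb R^n$ satisfies*

$$\|y'-y\|\le Ct,\qquad\max_ig_i(y')\le C\mu,\qquad\Psi_\mu(y')\le\inf_{\mathbb R^n}\Psi_\mu+Ct^{1+\alpha}+p\phi_\mu(-t).$$

The proof starts from the constraints that vanish on all of $\mathcal X$, a classical device in convex programming without Slater's condition [1, 4]. The constancy of their gradients is essentially Mangasarian's observation [9].

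*Proof.* **Step 1: linearization.** Let $E=\{i:g_i=0\text{ on }\mathcal X\}$ and fix $\bar y\in\operatorname{ri}\mathcal X$. By (C1), there is $\eta>0$ with $g_i(\bar y)\le-\eta$ for $i\notin E$.

For $i\in E$, put $a_i=\nabla g_i(\bar y)$. Then $a_i^\top(x-\bar y)=0$ on $\mathcal X$. The function $g_i(x)-a_i^\top(x-\bar y)$ is nonnegative on $\mathbb R^n$ and zero on $\mathcal X$, so $\nabla g_i=a_i$ throughout $\mathcal X$. Hence there is $H>0$ such that

$$g_i(y_0+h)\le a_i^\top h+H\|h\|^{1+\alpha}\qquad(i\in E)\tag{4.3}$$

for $y_0\in\operatorname{conv}(Y\cup\{\bar y\})$ and $\|h\|\le1$. Let $L$ be a Lipschitz constant for all the $g_i$ on the set of these points $y_0+h$.

**Step 2: a global lower bound.** Define

$$D=\{v:a_i^\top v\le0\ \ \forall i\in E\},\qquad E_0=\{i\in E:a_i^\top v=0\ \ \forall v\in D\},\qquad E_1=E\setminus E_0.$$

Adding one suitable element of $D$ for each index of $E_1$ gives a vector $v$ with $a_i^\top v<0$ on $E_1$ and $a_i^\top v=0$ on $E_0$.

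Every nonzero vector of the subspace $S=\{(a_i^\top u)_{i\in E_0}:u\in\mathbb R^n\}$ has a positive entry. Indeed, if $a_i^\top u\le0$ on $E_0$, then $u+\lambda v\in D$ for large $\lambda$, and so $a_i^\top u=0$ on $E_0$.

By (3.3), the function $s\mapsto\sum_{i\in E_0}\phi(s_i)$ is therefore coercive on $S$. Let $\omega$ be its minimum, attained at $(a_i^\top u)_{i\in E_0}$. If $E_0=\emptyset$, take $u=0$ and $\omega=0$. Since $\phi$ is positive and increasing,

$$\Psi_\mu(x)\ge\sum_{i\in E_0}\phi_\mu\big(a_i^\top(x-\bar y)\big)\ge\mu\omega\qquad(x\in\mathbb R^n).\tag{4.4}$$

**Step 3: the nearby point.** Rescale $v$ so that $a_i^\top v\le-2-|a_i^\top u|$ on $E_1$. Put $R=\|u\|+\|v\|$ and $M=(1+LR)/\eta$, and set

$$y_0=y+Mt(\bar y-y),\qquad h=\mu u+tv,\qquad y'=y_0+h.$$

Then $\|h\|\le Rt$ and $\|y'-y\|\le Ct$. By (3.6), we can choose $\bar\mu$ so that $Mt\le1$, $Rt\le1$ and $H(Rt)^{1+\alpha}\le\mu$ in the stated range. There are three kinds of constraints.

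- If $i\notin E$, convexity gives $g_i(y')\le-Mt\eta+LRt=-t$.
- If $i\in E_1$, then (4.3) and $\mu\le t$ give $g_i(y')\le-2t+\mu\le-t$.
- If $i\in E_0$, then $g_i(y')\le\mu a_i^\top u+H(Rt)^{1+\alpha}\le\mu(a_i^\top u+1)$. Therefore
$$\phi_\mu(g_i(y'))\le\mu\phi(a_i^\top u)+\phi'(a_i^\top u+1)H(Rt)^{1+\alpha}.$$

Summing gives $\Psi_\mu(y')\le\mu\omega+Ct^{1+\alpha}+p\phi_\mu(-t)$, and (4.4) completes the proof. ∎

We distinguish the four cases of Table 1. The objectives need not be convex in any of them.

**Table 1.** Classes of constraints and conditions on the parameters.

| Case | Constraints on $\mathbb R^n$ | Any kernel | Hyperbolic kernel |
|---|---|---|---|
| (a) | continuous | $\tau_k\mu_k\to0$ | the same |
| (b) | convex | $\sup_k\tau_k\mu_k<\infty$ | the same |
| (c) | convex, locally $\alpha$-Hölder gradients | $\tau_kr_\alpha(\mu_k)^{1+\alpha}\to0$ | $\tau_k\mu_k^{\gamma_\alpha}\to0$ |
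| (d) | convex, real-analytic | $\tau_k\phi_{\mu_k}(-c)\to0$ for all $c>0$ | $\tau_k\mu_k^2\to0$ |

Sufficiency in case (a) is the known result. Case (d) uses the faithful convexity of analytic convex functions, an idea of Rockafellar [12].

**Proposition 4.3.** *Suppose that Assumptions 1 and 2 and one row of Table 1 hold. Let $x^k\to x^*\in\mathcal X$ along an index set $K$. Let $y\in\mathcal X$, with $y\in\operatorname{ri}\mathcal X$ in case (d). Then there are points $y^k\to y$, $k\in K$, with*
$$\limsup_{k\in K}\,[P_k(y^k)-P_k(x^k)]\le0.$$

*Proof.* If $y^k\to y\in\mathcal X$, the quadratic part of $P_k(y^k)$ tends to zero. That of $P_k(x^k)$ is nonnegative. It thus suffices to show that $\limsup_{k\in K} T_k\le0$, where
$$T_k=\tau_k[\Psi_{\mu_k}(y^k)-\Psi_{\mu_k}(x^k)].$$

(a) Take $y^k=y$. Then $T_k\le p\phi(0)\tau_k\mu_k\to0$.

(b) Let $A=\{i:g_i(y)=0\}$ and $\omega=\inf_u\sum_{i\in A}\phi(g_i'(y;u))$, where $g_i'(y;u)$ is the directional derivative. For $i\in A$ we have $g_i(x)\ge g_i'(y;x-y)$. Positive homogeneity then gives $\Psi_\mu\ge\mu\omega$ everywhere. For each fixed $u$,
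$$\lim_{\mu\to0}\frac{\Psi_\mu(y+\mu u)}\mu=\sum_{i\in A}\phi(g_i'(y;u)).$$
A diagonal choice along a minimizing sequence of vectors $u$ gives $y^k\to y$ with $\Psi_{\mu_k}(y^k)/\mu_k\to\omega$. Hence $T_k\le\tau_k\mu_k\,o(1)\to0$.

(c) Apply Lemma 4.2 with $Y=\{y\}$ and $t=r_\alpha(\mu_k)$. By (3.6),
$$T_k\le(C+p/\beta)\,\tau_kr_\alpha(\mu_k)^{1+\alpha}\to0.$$

(d) Let $E$ be as in Lemma 4.2. The set $\mathcal X$ has nonempty interior in its affine hull. By analyticity, each $g_i$ with $i\in E$ vanishes on that hull. Put $y^k=x^k+y-x^*$. By (C2), $g_i(y^k)=g_i(x^k)$ for $i\in E$. By (C1), there is $c>0$ with $g_i(y^k)\le-c$ for $i\notin E$ and large $k\in K$. Thus $T_k\le p\tau_k\phi_{\mu_k}(-c)\to0$. ∎

**Theorem 4.4** (Optimality). *Suppose that Assumptions 1 and 2 and one row of Table 1 hold.*

*(i) Under Assumption 3, every accumulation point of $\{x^k\}$ is weakly Pareto optimal for (2.1).*

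*(ii) Suppose instead that all $f_j$ and $g_i$ are $C^1$, the $g_i$ are convex, and $x^k$ is $\epsilon_k$-stationary for $\mathcal L_k$. Then every accumulation point is feasible and Pareto-stationary.*

*Proof.* (i) An accumulation point $x^*$ is feasible by Theorem 4.1. Insert the points $y^k$ of Proposition 4.3 into (4.1) and pass to the limit. This gives $\max_j\{f_j(y)-f_j(x^*)\}\ge0$. In case (d), continuity extends the inequality from $\operatorname{ri}\mathcal X$ to $\mathcal X$.

(ii) The function $P_k$ is convex and $C^1$. Stationarity in the direction $y-x^k$ gives
$$P_k(x^k)-P_k(y)\le\max_j\nabla f_j(x^k)^\top(y-x^k)+\epsilon_k\|y-x^k\|.$$
Use this inequality in place of (4.1) in Theorem 4.1 and in part (i). ∎

Lemma 4.2 also bounds the optimality gap
$$\Delta(x)=\sup_{y\in\mathcal X}\min_j\{f_j(x)-f_j(y)\}.$$
For the hyperbolic kernel, the usual comparison with a feasible point gives $\Delta(x)\le\epsilon+p\tau\mu$.

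**Corollary 4.5.** *Use the hyperbolic kernel and constraints of class (c). Let $\mathcal X$ be nonempty and bounded, and let $F$ be locally Lipschitz. For all sufficiently small $\mu$, all $\tau\ge1$ and all $\delta\in[0,\delta^+]^p$, every $\epsilon$-Pareto point $x$ of $\mathcal L$ satisfies*
$$\Delta(x)\le\epsilon+C\big(\mu\sqrt\tau+\tau\mu^{\gamma_\alpha}\big).$$
*Here $C$ depends only on $g$, $\alpha$, $\delta^+$ and a Lipschitz constant of $F$ within distance one of $\mathcal X$.*

*Proof.* Apply Lemma 4.2 with $Y=\mathcal X$ and $t=\min\{r,\mu\sqrt\tau\}$, where $r=r_\alpha(\mu)$. By (3.7), both $t^{1+\alpha}$ and $\phi_\mu(-t)$ are at most $\mu^2/t$ for small $\mu$. Comparing $x$ with $y'$ gives, uniformly in $y\in\mathcal X$,
$$\min_j\{f_j(x)-f_j(y)\}\le\epsilon+O(t+\mu^2+\tau\mu^2/t).$$
Finally, $\tau\mu^2/t\le\mu\sqrt\tau+\tau\mu^2/r$ and $\mu^2/r\asymp\mu^{\gamma_\alpha}$. ∎

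## 5. SHARPNESS OF THE CONDITIONS

### 5.1. Test problems for prescribed parameters

Let $G:\mathbb R^2\to[0,\infty)$ be convex and $C^1$, and suppose that for some $a\le1$,

$$\{x:G(x)=0,\ x_2\ge0\}=[a,\infty)\times\{0\}.\tag{5.1}$$

For $w>0$, consider the problem

$$f_j(x)=\frac w2\big((x_1-j)^2+x_2^2\big)\quad(j=1,2),\qquad g(x)=\big(G(x),\,-x_2,\,x_1-4\big).\tag{5.2}$$

Its feasible set is $[a,4]\times\{0\}$. Comparison with $(2,0)$ shows that

$$x_1\ge3\quad\Longrightarrow\quad\Delta(x)\ge w/2.\tag{5.3}$$

An informal calculation, not used in the proofs, explains the exponent. Take the hyperbolic kernel and $G=\|x\|-x_1$, the function in Duffin's classical duality-gap example. At $x=(x_1,z)$ with $\mu\ll z\ll\sqrt\mu$,
$$\Psi_\mu(x)\approx\mu+\frac{z^2}{2x_1}+\frac{\mu^2}{2z}.$$
The minimum over $z$ is $\mu+\frac34(2/x_1)^{1/3}\mu^{4/3}$. The first term is constant and displaces nothing. The second pushes the solution along the feasible segment with a force of order $\tau\mu^{4/3}$.

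**Lemma 5.1.** *Let $\mu$ range over a set of positive numbers accumulating at zero. For each $\mu$, let $0<\ell\le r$ be given, with $r\to0$ and $r/\mu\to\infty$ as $\mu\to0$. Put $m=\phi'(-r/\mu)$. Suppose that, for a fixed $b>0$,*

$$\partial_2G(3,\ell)\le\frac m{4\phi'(0)},\qquad-\partial_1G(3,z)\ge brm\quad\text{for all }z\ge\ell.\tag{5.4}$$

*Then, for all sufficiently small $\mu$, all $\tau\ge1$, all $\delta\in[0,\delta^+]^3$ and all $0<w\le\frac14b\phi'(0)\tau rm$, every exact solution of the subproblem for (5.2) has $x_1>3$.*

*Proof.* By (C4), an exact solution minimizes
$$Q(x)=\frac w2\big((x_1-\lambda)^2+x_2^2\big)+P(x)$$
for some $\lambda\in[1,2]$. The coefficient of $\nabla G$ in $\nabla Q(3,z)$ is
$$\Lambda(z)=\delta_1G(3,z)+\tau\phi'(G(3,z)/\mu)\ge\tau\phi'(0).$$

Since $G(3,0)=0$, convexity gives $G(3,\ell)\le\ell\,\partial_2G(3,\ell)\le rm/(4\phi'(0))$. This is $o(\mu)$, because $t\phi'(-t)\to0$. Hence $\Lambda(\ell)\le2\tau\phi'(0)$ for small $\mu$, and
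$$\begin{aligned}\partial_2Q(3,\ell)&=w\ell+\Lambda(\ell)\,\partial_2G(3,\ell)-\tau\phi'(-\ell/\mu)\\&\le\tau m\Big(\tfrac14b\phi'(0)r^2+\tfrac12-1\Big)<0.\end{aligned}$$

The minimizer $\bar z$ of $Q(3,\cdot)$ therefore exceeds $\ell$. By (5.4), and by (3.4) with $s=1$,
$$\begin{aligned}\partial_1Q(3,\bar z)&=w(3-\lambda)+\Lambda(\bar z)\,\partial_1G(3,\bar z)+\tau\phi'(-1/\mu)\\&\le\tau rm\Big(\tfrac12b\phi'(0)-b\phi'(0)+\tfrac2\beta(2r)^\beta\Big)<0\end{aligned}$$
for small $\mu$.

Thus $\nabla Q(3,\bar z)=(-d,0)$ with $d>0$. The minimizer $x$ of $Q$ satisfies
$$Q(3,\bar z)>Q(x)\ge Q(3,\bar z)-d(x_1-3),$$
so $x_1>3$. ∎

**Theorem 5.2** (Necessity). *Fix a kernel, $\delta^+>0$, and positive sequences $\tau_k\to\infty$ and $\mu_k\to0$ that violate the condition in one row of Table 1. Then there is a problem with $n\le2$, $p\le3$, two strongly convex quadratic objectives and a nonempty compact feasible set, whose constraints are, respectively:*

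- *(a) a single polynomial;*
- *(b) convex and $C^1$;*
- *(c) convex with locally $\alpha$-Hölder gradients, and $C^\infty$ if $\alpha=1$;*
- *(d) affine.*

*For every choice of multipliers $\delta^k\in[0,\delta^+]^p$ and exact solutions $x^k$, the sequence $\{x^k\}$ has a feasible accumulation point that is not weakly Pareto optimal.*

*Proof.* Exact solutions exist because each $\mathcal L_k^j$ is coercive. In all four examples $f_j\ge0$, so (4.2) bounds the constraint violations. The sequence is then bounded: by (C3) in cases (b)–(d), and by coercivity of the constraint in case (a). Its accumulation points are feasible by Theorem 4.1.

In one variable we use $f_j(x)=\frac w2(x-j)^2$. The point $2$ will be feasible, so (5.3) holds there as well. It thus suffices to show that $x_1^k>3$ for infinitely many $k$.

**Case (c).** Choose a convex nondecreasing $C^\infty$ function $\chi$ that is constant on $(-\infty,\frac12]$, has $\chi'<1$ on $(-\infty,1)$, and satisfies $\chi(s)=s$ for $s\ge1$. Then $\chi(s)>s$ for $s<1$. With $\rho=1+\alpha$, set

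$$G(x)=\chi\big((|x_1|^\rho+|x_2|^\rho)^{1/\rho}\big)-x_1.\tag{5.5}$$

This function is convex and nonnegative, and it satisfies (5.1) with $a=1$. It is affine near the origin. Its gradient is therefore locally $\alpha$-Hölder, and $G$ is $C^\infty$ when $\alpha=1$. For $z\ge0$,
$$\partial_2G(3,z)\le z^\alpha,\qquad-\partial_1G(3,z)=1-\big(1+(z/3)^\rho\big)^{-\alpha/\rho}.$$
The last expression increases with $z$ and is asymptotic to $(\alpha/\rho)(z/3)^\rho$ as $z\to0$.

Take $r=r_\alpha(\mu)$, so that $m=r^\alpha$. Put $\ell=\eta r$, where $\eta=\min\{1,(4\phi'(0))^{-1/\alpha}\}$. Then (5.4) holds for small $\mu$ with $b=\frac\alpha{2\rho}(\eta/3)^\rho$. By hypothesis, there is $\kappa>0$ with $\tau_kr_\alpha(\mu_k)^{1+\alpha}\ge\kappa$ for infinitely many $k$. Apply Lemma 5.1 with $w=b\phi'(0)\kappa/4$.

**Case (b).** Choose increasing positive numbers $t_i\to\infty$ such that $m_i=\phi'(-t_i)$ satisfies $m_{i+1}\le m_i/2$. Since $\mu_k\to0$ and $\tau_k\mu_k$ is unbounded, we can choose $k_1<k_2<\cdots$ so that $r_i=\mu_{k_i}t_i$ satisfies
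$$r_{i+1}\le r_i/5,\qquad\tau_{k_i}r_im_i\ge1.$$
Define $\psi$ by $\psi(0)=0$ and $\psi'(s)=\min\{1,[s]_+\}$. With $b=1/(40\phi'(0))$, set
$$G(x)=b\sum_{i\ge1}m_ir_i\,\psi\Big(\frac{5x_2}{r_i}-x_1\Big).$$
The terms vanish at the origin, and the series of their gradients converges uniformly. Thus $G$ is convex, nonnegative and $C^1$. Since $r_i\to0$, it satisfies (5.1) with $a=0$.

Near $(3,r_i)$, all terms with index below $i$ vanish. Hence
$$\partial_2G(3,r_i)\le5b\sum_{h\ge i}m_h\le\frac{m_i}{4\phi'(0)}.$$
For $z\ge r_i$, the $i$th term alone gives $-\partial_1G(3,z)\ge br_im_i$. Lemma 5.1 applies along $k_i$, with $\ell=r=r_i$ and $w=1/160$.

**Case (d).** There are $c,\kappa>0$ with $\tau_k\phi_{\mu_k}(-c)\ge\kappa$ for infinitely many $k$. Choose $M\ge2c$ with $\frac2\beta(2c/M)^\beta\le\frac16$, and take

$$g_1(x)=-cx/3,\qquad g_2(x)=M(x-4).\tag{5.6}$$

Then $\mathcal X=[0,4]$. Let $Q$ be any convex combination of the two penalized objectives. At the large indices in question, (3.4) and (3.1) give
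$$Q'(3)\le2w-\frac{\tau c}3\phi_\mu'(-c)+\tau M\phi'_\mu(-M)\le2w-\frac{\tau c}6\phi'_\mu(-c)\le2w-\frac{\beta\kappa}6.$$
For $0<w<\beta\kappa/12$, the minimizer of $Q$ exceeds $3$. Now use (C4).

**Case (a).** There is $\kappa>0$ with $\tau_k\mu_k\ge\kappa$ for infinitely many $k$. Take $g(x)=(x-2)^2(x-3)(x-5)$ and $w=\kappa\phi(0)/9$, so that $\mathcal X=\{2\}\cup[3,5]$. At the large indices in question, whenever $g(x)\ge0$,
$$\mathcal L^j(4)\le\tfrac12\kappa\phi(0)+\tau\mu\phi(-4/\mu)<\tau\mu\phi(0)\le\mathcal L^j(x)\qquad(j=1,2).$$
Every exact solution therefore lies in $(3,5)$. ∎

**Remark 5.3.** For the hyperbolic kernel and (5.5), take $w=\min\{1,b\tau r^{1+\alpha}/4\}$ with $\tau\ge1$ and $\mu$ small. Lemma 5.1 and (5.3) give $\Delta(x)\ge c_0\min\{1,\tau\mu^{\gamma_\alpha}\}$ at every exact solution, for a constant $c_0>0$. These objectives have a common Lipschitz constant near $\mathcal X$. Hence the exponent $\gamma_\alpha$ in Corollary 4.5 cannot be increased.

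### 5.2. The adaptive penalty update

Algorithm 1 does not increase $\tau_k$ at every iteration. One might hope that the test in Step 4 keeps $\tau_k$ below the critical growth rate. Very small errors in the subproblems are enough to prevent this.

**Theorem 5.4.** *Consider Algorithm 1 with any initial data and any $\nu\in[0,1)$. Let $\gamma=\gamma_\alpha$ for class (c) and $\gamma=2$ for class (d).*

*(i) Suppose that Assumption 1 holds, $\epsilon_k\to0$ and $\sigma\zeta^\gamma<1$. On every problem of the class, all accumulation points are weakly Pareto optimal. For class (b), the same holds if $\sigma\zeta\le1$.*

*(ii) If $\sigma\zeta^\gamma>1$, there is a problem of the class with $n\le3$ and two strongly convex quadratic objectives that has a bounded run with*
$$\epsilon_k=O\big(k\,\zeta^{(\gamma-1)k}\big),$$
*none of whose accumulation points is weakly Pareto optimal. The constraints can be taken $C^\infty$ for $\gamma=4/3$ and affine for $\gamma=2$.*

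Since $\gamma_\alpha\to1$ as $\alpha\to0$, part (ii) also gives a failing run in class (b) whenever $\sigma\zeta>1$.

*Proof.* Part (i) follows from Theorem 4.4, because $\tau_k\le\tau_1\sigma^{k-1}$ and $\mu_k=\mu_1\zeta^{k-1}$.

For (ii), take as *base problem* either (5.2) with (5.5), or (5.6) with $c=1$. In both cases let $w=1$. Add a variable $s$, add $s^2/2$ to both objectives, and add the constraints $s\le0$ and $-s\le0$. Each penalized objective is then its base counterpart plus
$$S_k(s)=\tfrac12s^2+\tfrac12\delta'[s]_+^2+\tfrac12\delta''[-s]_+^2+2\tau_k\sqrt{s^2+\mu_k^2},$$
where $\delta',\delta''$ are the current multipliers of the new constraints. The function $S_k$ is minimized at $0$.

At iteration $k$, choose $x^k=(\xi^k,s_k)$, where $\xi^k$ is an exact solution of the base subproblem. This is an $\epsilon_k$-Pareto point with

$$\epsilon_k=S_k(s_k)-S_k(0)\le\Big(\frac{1+\delta^+}2+\frac{\tau_k}{\mu_k}\Big)s_k^2.\tag{5.7}$$

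**Step 1: choice of $s_k$.** Put $\kappa_k=\tau_k\mu_k^\gamma$, and choose $N$ with $\sigma^{N-1}\zeta^{\gamma N}\ge2$. Divide the iterations into consecutive blocks of length $N$. Call the block that starts at $k$ *forced* if $\kappa_k\le k$. In a forced block, set
$$s_k=\mu_k^\gamma,\qquad s_h=\|V^{h-1}\|\quad(k<h<k+N).$$
In every other block, set $s_h=0$ throughout.

**Step 2: growth of $\kappa_k$.** In a forced block, $\|V^k\|\ge s_k>0$, and $\|V^h\|\ge s_h=\|V^{h-1}\|>0$ for $k<h<k+N$. The test in Step 4 of the algorithm fails at these $N-1$ iterations, so $\kappa_{k+N}\ge2\kappa_k$. In any other block, $\kappa_{k+N}\ge\zeta^{\gamma N}k$. At every block start we thus have
$$\kappa_{k+N}\ge\min\{2\kappa_k,\ \zeta^{\gamma N}k\}.$$
It follows that $\kappa_k\to\infty$ along the block starts. Since $\kappa_{h+1}\ge\zeta^\gamma\kappa_h$, the whole sequence tends to infinity. The proof of Theorem 5.2 now applies with $w=1$. It shows that $\{\xi^k\}$ is bounded and that $\xi_1^k>3$ for all large $k$.

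**Step 3: the tolerances.** Let $v_k$ be the sum of the base constraint violations at $\xi^k$, and let $\Psi_\mu$ refer to the base problem. Since $f_j\ge0$, inequality (4.1) gives
$$\Psi_{\mu_k}(\xi^k)\le\Psi_{\mu_k}(y)+O(1/\tau_k),$$
uniformly for $y$ in a bounded set.

In class (c), take $y=(2,r_\alpha(\mu_k))$. Then $G(y)=O(\mu_k^\gamma)$, and (3.7) gives $\Psi_{\mu_k}(y)\le\mu_k+O(\mu_k^\gamma)$. On the other hand, $\phi_\mu(G)\ge\mu+G$ and (3.3) give $\Psi_{\mu_k}(\xi^k)\ge\mu_k+v_k$.

In class (d), take $y=2$. Then $\Psi_{\mu_k}(y)=O(\mu_k^2)$ and $\Psi_{\mu_k}(\xi^k)\ge v_k$.

Since $\kappa_k\to\infty$, in both cases
$$v_k=O(\mu_k^\gamma+1/\tau_k)=O(\mu_k^\gamma).$$

We have $\|V^h\|\le v_h+s_h$, and the blocks have fixed length. Therefore $s_h=O(\mu_h^\gamma)$. In a forced block, $\kappa_h\le\sigma^Nh$, so (5.7) gives $\epsilon_h=O(h\mu_h^{\gamma-1})$. In the other blocks, $\epsilon_h=0$.

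Finally, every accumulation point has first coordinate at least $3$. It is strictly dominated by the feasible point $(2,0,\dots,0)$. ∎

**Remark 5.5.** For $\nu=0$ and class (c), failure occurs with exact solutions and includes the boundary $\sigma\zeta^{\gamma_\alpha}=1$. At a feasible point of (5.2), we have $\nabla G=0$, and so $\partial_2Q=-\tau\phi'(0)\ne0$. Every exact solution is therefore infeasible, and $\tau_k=\tau_1\sigma^{k-1}$. Theorem 5.2 then applies whenever $\sigma\zeta^{\gamma_\alpha}\ge1$.

## 6. CONCLUSION

For prescribed schedules with $\tau_k\to\infty$ and $\mu_k\to0$, each condition in Table 1 is necessary and sufficient for weak Pareto optimality of accumulation points throughout its class. The usual requirement $\tau_k\mu_k\to0$ cannot be relaxed for general constraints. Mere boundedness of the product is the exact condition for convex constraints.

For smooth convex constraints, the exact condition is $\tau_k\mu_k^{4/3}\to0$ with the hyperbolic kernel, and $\tau_k\mu_k^2\log^2(1/\mu_k)\to0$ with the softplus and exponential kernels. Passing from Lipschitz gradients to $C^\infty$ constraints gains nothing, while analyticity raises the hyperbolic exponent to $2$. All of these statements also hold for a single objective, with $f_1$ deleted from the examples.

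For Algorithm 1 with $\nu>0$, we have not settled the boundary case $\sigma\zeta^{4/3}=1$, nor whether exact solution of every subproblem permits a larger range of parameters.
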